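\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{A short proof of the Busemann characterization of the subdifferential
on Hadamard manifolds, with an application to DC optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ferreira, Gon\c{c}alves, Louzeiro, N\'emeth and Zhu characterized the
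subgradients of a $\sigma$-strongly convex function on a Hadamard manifold by
a lower bound involving a Busemann function. We give a short proof of their
theorem in its full generality. One difference quotient yields both inclusions
and the quadratic term. The geometric input is the convexity and the gradient
of the distance to a point; no triangle comparison, regularity of Busemann
functions or subdifferential calculus is needed. The proof also shows that a
single distance function can replace the Busemann function. We use this to
shorten the convergence proof of the Busemann difference-of-convex (DC)
algorithm, whose statement requires an additional hypothesis.
\end{abstract}

\section{Introduction}

A Busemann function measures the distance to the point at infinity of a
geodesic ray. These functions go back to \cite{Busemann} and are a standard tool
in nonpositive curvature \cite{BH,Sakai}. They are affine in Euclidean space
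and remain convex on every Hadamard manifold.

For this reason they have been adopted in optimization as substitutes for
affine functions. They are used to regularize equilibrium problems in
\cite{Bento22} and to define conjugate functions in \cite{Bento23,Hirai}. In
\cite{Goodwin,CK,DiazMillan} they serve as convex minorants, which leads to a
subdifferential that can be smaller than the classical one. Ferreira,
Gon\c{c}alves, Louzeiro, N\'emeth and Zhu \cite[Theorem~15]{FGLNZ} showed that
their negatives, which are concave, recover the classical subdifferential
exactly. If $\M$ is a Hadamard manifold, $f\colon\M\to\R\cup\{+\infty\}$ is
$\sigma$-strongly convex with $\sigma\ge0$, and $f(q)<+\infty$, then
\begin{equation}\label{eq:main}
\partial f(q)=\bigl\{s\in T_q\M:\ f(p)\ge f(q)-\|s\|B_{q,s}(p)
+\tfrac{\sigma}{2}d^2(p,q),\ \ \forall p\in\M\bigr\}.
\end{equation}
Their proof, the only earlier one known to us, treats the two inclusions by
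different methods. One passes to the limit in the comparison inequality for
triangles. The other uses the differentiability of Busemann functions and the
description of subgradients by directional derivatives.

In this paper we obtain \eqref{eq:main} from a single equivalence. Write
$B_{q,s}$ as an infimum of shifted distance functions, and consider these one
at a time. Each side of \eqref{eq:main} then says that $q$ minimizes a function
that is convex along the geodesics issuing from $q$. The two functions agree to
first order at $q$, so $q$ minimizes both or neither.

The ingredients are classical. Lemma~\ref{le:star} is the usual argument that
stationary points of convex functions are minimizers, applied to star-convex
functions (cf.\ \cite{NP}). The device of working with the distance functions
that support a Busemann function from above is borrowed from Eschenburg and
Heintze's proof of the splitting theorem \cite{EH}; the same upper bound is used
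in \cite[Proposition~3.1]{Goodwin}. Our contribution is the observation that
these two ideas suffice for \eqref{eq:main}.

Section~\ref{sec:basic} proves the two lemmas we need, and
Section~\ref{sec:bus} defines Busemann functions. Identity \eqref{eq:main} is
proved in Section~\ref{sec:char}, as Theorem~\ref{th:main}, and nothing after
that theorem is needed for it. Section~\ref{sec:dc} contains the application to
DC optimization, and Section~\ref{sec:concl} concludes.

\subsection{Notation}
We write $\Rb:=\R\cup\{+\infty\}$ and $\dom f:=\{p:\ f(p)<+\infty\}$.
Minimizers are always global. Functions are not assumed to be lower
semicontinuous unless this is stated.

\section{Basic facts about Hadamard manifolds}\label{sec:basic}

Let $\M$ be a finite-dimensional Hadamard manifold, that is, a complete, simply
connected Riemannian manifold with sectional curvature $K\le0$, and let $d$ be
its distance. By the Cartan--Hadamard theorem, each $\exp_q\colon T_q\M\to\M$ is
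a diffeomorphism. Its inverse $\log_q$ has the identity as its differential at
$q$ and satisfies $\|\log_qp\|=d(p,q)$. The geodesic from $q$ to $p$ is
$\gamma_{qp}(\tau):=\exp_q(\tau\log_qp)$, $\tau\in[0,1]$. The function
$d(\cdot,z)$ is smooth away from $z$, and Gauss's lemma gives
\begin{equation}\label{eq:grad}
\grad d(\cdot,z)(q)=-\frac{\log_qz}{d(q,z)},\qquad q\ne z.
\end{equation}
See \cite{Sakai} for these facts. A function $f\colon\M\to\Rb$ is
\emph{$\sigma$-strongly convex}, where $\sigma\ge0$, if
\begin{equation}\label{eq:sc}
f(\gamma_{qp}(\tau))\le(1-\tau)f(q)+\tau f(p)
-\tfrac{\sigma}{2}\tau(1-\tau)d^2(p,q),
\qquad\forall p,q\in\M,\ \forall\tau\in(0,1),
\end{equation}
and \emph{convex} if this holds with $\sigma=0$. The next lemma is a textbook
fact (see \cite[Proposition~II.2.2]{BH}). We recall its proof to show where
curvature enters.

\begin{lemma}\label{le:dist}
For every $z\in\M$, the function $d(\cdot,z)$ is convex.
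\end{lemma}
\begin{proof}
Let $c\colon\R\to\M$ be a unit-speed geodesic and $L(\tau):=d(c(\tau),z)$. If
$z=c(\tau_0)$ for some $\tau_0$, then $L(\tau)=|\tau-\tau_0|$. Otherwise
$L(\tau)>0$ is the length of the smoothly varying geodesic
$\gamma_{z\,c(\tau)}$. Let $T$ be its velocity and $V$ the component of the
variation field normal to $T$. One endpoint is fixed and the other moves along a
geodesic, so the second variation formula has no boundary terms and reads
\[
L''=\frac1L\int_0^1\bigl(\|\nabla_TV\|^2-K(T,V)\|T\|^2\|V\|^2\bigr)\ge0.
\qedhere
\]
\end{proof}

\subsection{Subgradients and star-convex functions}

\begin{definition}[\cite{Udriste}]\label{def:sub}
The \emph{subdifferential} of a convex function $f\colon\M\to\Rb$ at
$q\in\dom f$ is
\[
\partial f(q):=\{s\in T_q\M:\ f(p)\ge f(q)+\langle s,\log_qp\rangle,
\ \ \forall p\in\M\}.
\]
\end{definition}

Thus $s\in\partial f(q)$ means that $q$ minimizes
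$f-\langle s,\log_q(\cdot)\rangle$. This function need not be convex, but a
weaker property is enough for us. Call $F\colon\M\to\Rb$ \emph{star-convex at}
$q\in\dom F$ if
\[
F(\gamma_{qp}(\tau))\le(1-\tau)F(q)+\tau F(p),
\qquad\forall p\in\M,\ \forall\tau\in(0,1).
\]

\begin{lemma}\label{le:star}
Let $F$ and $G=F+r$ be star-convex at $q$, where $r\colon\M\to\R$ is
differentiable at $q$ with $r(q)=0$ and $\grad r(q)=0$. Then $q$ minimizes $F$
if and only if it minimizes $G$.
\end{lemma}
\begin{proof}
If $q$ minimizes $F$, then for every $p\in\M$,
\[
G(p)-G(q)\ \ge\ \frac{G(\gamma_{qp}(\tau))-G(q)}{\tau}
\ \ge\ \frac{r(\gamma_{qp}(\tau))}{\tau}\ \longrightarrow\ 0
\qquad\text{as }\tau\to0^+.
\]
For the converse, exchange $F$ and $G$ and replace $r$ by $-r$.
\end{proof}

\section{Busemann functions on Hadamard manifolds}\label{sec:bus}

Fix $q\in\M$ and $s\in T_q\M$. By the triangle inequality,
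$d(p,\exp_q(ts))-t\|s\|$ is nonincreasing in $t>0$ and is at least $-d(p,q)$.
Its limit as $t\to+\infty$ defines the \emph{Busemann function} $B_{q,s}(p)$.
Hence
\begin{equation}\label{eq:inf}
\|s\|B_{q,s}=\inf_{t>0}b_t,\qquad\text{where}\quad
b_t(p):=\|s\|\bigl(d(p,\exp_q(ts))-t\|s\|\bigr).
\end{equation}
For $s\neq 0$, Lemma~\ref{le:dist} and \eqref{eq:grad} show that
\begin{equation}\label{eq:bt}
b_t\text{ is convex},\qquad b_t(q)=0,\qquad\grad b_t(q)=-s.
\end{equation}
The same holds for $s=0$, since then $b_t\equiv0$.

\section{The characterization of the subdifferential}\label{sec:char}

We now prove \cite[Theorem~15]{FGLNZ}, together with its counterpart at finite
distance.

\begin{theorem}\label{th:main}
Let $f\colon\M\to\Rb$ be $\sigma$-strongly convex with $\sigma\ge0$, and let
$q\in\dom f$, $s\in T_q\M$ and $t>0$. The following are equivalent:
\begin{enumerate}
\item[(i)] $s\in\partial f(q)$;
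\item[(ii)] $f(p)\ge f(q)-b_t(p)+\frac{\sigma}{2}d^2(p,q)$ for all $p\in\M$;
\item[(iii)] $f(p)\ge f(q)-\|s\|B_{q,s}(p)+\frac{\sigma}{2}d^2(p,q)$ for all
$p\in\M$.
\end{enumerate}
In particular, \eqref{eq:main} holds.
\end{theorem}
\begin{proof}
Statements (i) and (ii) say, respectively, that $q$ minimizes
\[
F:=f-\langle s,\log_q(\cdot)\rangle
\qquad\text{and}\qquad
G:=f-\tfrac{\sigma}{2}d^2(\cdot,q)+b_t.
\]
Both functions are star-convex at $q$. For $F$, this is because
$\log_q\gamma_{qp}(\tau)=\tau\log_qp$. For $G$, it is because $b_t$ is convex
and \eqref{eq:sc} can be rewritten as
\[
f(\gamma_{qp}(\tau))-\tfrac{\sigma}{2}\tau^2d^2(p,q)
\le(1-\tau)f(q)+\tau\bigl(f(p)-\tfrac{\sigma}{2}d^2(p,q)\bigr).
\]
Moreover, $G=F+r$ with
$r:=b_t+\langle s,\log_q(\cdot)\rangle-\frac{\sigma}{2}d^2(\cdot,q)$, and
\eqref{eq:bt} gives $r(q)=0$ and $\grad r(q)=-s+s-0=0$. By Lemma~\ref{le:star},
(i) and (ii) are equivalent. Since $t>0$ was arbitrary, (i) holds if and only if
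(ii) holds for every $t>0$, and by \eqref{eq:inf} this is (iii).
\end{proof}

The next two remarks compare the argument and the statement with earlier work.

\begin{remark}
In \cite{FGLNZ}, the implication from (i) to (iii) uses the triangle comparison
inequality and a squared-distance limit formula for $B_{q,s}$ to bound
$B_{q,s}$ from below, and then quotes the strengthened subgradient inequality
for strongly convex functions (Lemma~1, Proposition~13, Lemma~14 and Theorem~8
there). The converse uses the differentiability and the gradient of $B_{q,s}$,
and the description of $\partial f(q)$ by directional derivatives (Lemma~10 and
Proposition~7 there). None of these six results is used above. We differentiate
neither $f$ nor $B_{q,s}$, so directions that leave $\dom f$ need no separate
treatment.
\end{remark}

\begin{remark}
If $f$ is the indicator function of a convex set $C$ and $\sigma=0$, the
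equivalence of (i) and (ii) is the known fact that $s$ is normal to $C$ at $q$
exactly when $q$ is a nearest point of $C$ to $\exp_q(ts)$; see
\cite[Section~3]{LLN}. Finite-distance models also occur in
\cite[Definition~1 and Proposition~1]{CK}. Those are convex, are centered on the
opposite ray, and define the stronger notion of horospherical subgradient.
\end{remark}

Our use of geometry is minimal, in the following sense.

\begin{proposition}\label{pr:sharp}
Replace $\M$ by any complete Riemannian manifold on which every $\exp_q$ is a
diffeomorphism. Then \eqref{eq:main} holds for all $\sigma$, $f$ and $q$ as in
Theorem~\ref{th:main} if and only if every $d(\cdot,z)$ is convex.
\end{proposition}
\begin{proof}
If every $d(\cdot,z)$ is convex, the proof of Theorem~\ref{th:main} applies
unchanged. Conversely, assume \eqref{eq:main}. Take a point $z$ and a unit-speed
geodesic $c\colon\R\to\M$, and put $L(\tau):=d(c(\tau),z)$ and $q:=c(0)$. Since
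the parameter of $c$ can be shifted, it suffices to find an affine minorant of
$L$ that agrees with $L$ at $0$. If $z=q$, take the zero function. Otherwise let
$t:=d(q,z)$ and $s:=(\log_qz)/t$, and let $f$ equal
$\langle s,\log_q(\cdot)\rangle$ on $c(\R)$ and $+\infty$ elsewhere. Then $f$ is
convex, by uniqueness of geodesics, and $s\in\partial f(q)$. Now \eqref{eq:inf}
and \eqref{eq:main} give
\[
L(\tau)-L(0)=b_t(c(\tau))\ge B_{q,s}(c(\tau))\ge-f(c(\tau))
=-\tau\langle s,c'(0)\rangle.\qedhere
\]
\end{proof}

\section{Application to the Busemann DC algorithm}\label{sec:dc}

We return to a Hadamard manifold $\M$. Let $g,h\colon\M\to\Rb$ be lower
semicontinuous and $\sigma$-strongly convex with $\sigma>0$. Assume that
$\dom g\subseteq\inte\dom h$ and that $\phi:=g-h$ is bounded below on $\dom g$.
Starting from $p_0\in\dom g$, the algorithm of \cite{FGLNZ} chooses
\begin{equation}\label{eq:dca}
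s_k\in\partial h(p_k),\qquad
p_{k+1}\in\argmin_{p\in\M}\bigl(g(p)+\|s_k\|B_{p_k,s_k}(p)\bigr).
\end{equation}
Under these assumptions, \cite[Theorem~22]{FGLNZ} states that every cluster
point $\bar p$ of $(p_k)$ lies in $\dom g$ and is \emph{critical}, that is,
$\partial g(\bar p)\cap\partial h(\bar p)\neq\varnothing$. This can fail on the
boundary of $\dom h$.

\begin{example}
On $\M=\R$, let $h(x)=1/x+x^2/2$ for $x>0$ and $h(x)=+\infty$ otherwise, and let
$g(x)=h(x)+x$. All the assumptions hold with $\sigma=1$. Here
$|s|B_{q,s}(x)=-s(x-q)$, so \eqref{eq:dca} becomes $h'(p_{k+1})=h'(p_k)-1$.
Since $h'(x)=x-x^{-2}$ is an increasing bijection from $(0,+\infty)$ onto $\R$,
we get $p_k\to0\notin\dom g$.
\end{example}

We therefore assume that $\bar p\in\inte\dom h$. This is necessary for
$\bar p\in\dom g$, and it is automatic if $h$ is finite or $\dom g$ is closed.
The proof below follows the outline in \cite{FGLNZ}, but
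Theorem~\ref{th:main}(ii) removes the need for continuity of $B_{q,s}$ in
$(q,s)$. We use the standard fact that a convex function on $\M$ is continuous
on the interior of its domain \cite[Chapter~3]{Udriste}.

\begin{theorem}\label{th:dc}
Let $(p_k)$ and $(s_k)$ satisfy \eqref{eq:dca}, and let $\bar p\in\inte\dom h$
be a cluster point of $(p_k)$. Then $\bar p\in\dom g$, and $(s_k)$ has a cluster
point $\bar s\in\partial g(\bar p)\cap\partial h(\bar p)$.
\end{theorem}
\begin{proof}
Comparing $p_{k+1}$ with $p_k$ in \eqref{eq:dca} gives
$g(p_{k+1})\le g(p_k)-\|s_k\|B_{p_k,s_k}(p_{k+1})$. In particular, all iterates
lie in $\dom g$. Subtracting inequality (iii) of Theorem~\ref{th:main} for $h$,
we obtain
\[
\phi(p_{k+1})\le\phi(p_k)-\tfrac{\sigma}{2}d^2(p_k,p_{k+1}).
\]
As $\phi$ is bounded below, $d(p_k,p_{k+1})\to0$.

Restrict $k$ to a subsequence along which $p_k\to\bar p$, so that also
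$p_{k+1}\to\bar p$. Choose $\rho,C>0$ with $|h|\le C$ on the closed ball of
radius $2\rho$ about $\bar p$. If $d(p_k,\bar p)\le\rho$ and $s_k\ne0$, the
subgradient inequality at the point $\exp_{p_k}(\rho s_k/\|s_k\|)$ gives
$\rho\|s_k\|\le2C$. Along a further subsequence, therefore,
$s_k\to\bar s\in T_{\bar p}\M$. Passing to the limit in
$h(p)\ge h(p_k)+\langle s_k,\log_{p_k}p\rangle$ shows that
$\bar s\in\partial h(\bar p)$.

By \eqref{eq:dca}, the bound $B_{q,s}\ge-d(\cdot,q)$, and \eqref{eq:inf} with
$t=1$, every $p\in\M$ satisfies
\[
g(p_{k+1})-\|s_k\|d(p_k,p_{k+1})
\le g(p)+\|s_k\|\bigl(d(p,\exp_{p_k}s_k)-\|s_k\|\bigr).
\]
Since $g$ is lower semicontinuous and $\exp$ is continuous, it follows that
\[
g(\bar p)\le g(p)+\|\bar s\|\bigl(d(p,\exp_{\bar p}\bar s)-\|\bar s\|\bigr),
\qquad\forall p\in\M.
\]
Taking $p=p_0$ gives $\bar p\in\dom g$. The last display is then statement (ii)
of Theorem~\ref{th:main} for the convex function $g$, with $t=1$ and $0$ in
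place of $\sigma$. Hence $\bar s\in\partial g(\bar p)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The characterization \eqref{eq:main} is a first-order statement at the base
point. It holds for each distance function along the ray, and the Busemann
function inherits it as their infimum. The only consequence of curvature that
it needs, beyond the Cartan--Hadamard theorem, is the convexity of the distance
to a point, and Proposition~\ref{pr:sharp} shows that this cannot be weakened.

\end{document}
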